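# Beyond Loop Decay: Uniformly Convergent Belief Propagation Suffices to Approximate Injective PEPS on Almost Every Regular Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) is widely used to contract tensor networks on sparse graphs. Cluster corrections improve it with a rigorous error bound when all loop corrections decay at a sufficiently high rate. Here we remove the loop-decay assumption on random regular graphs. We fix the degree, the bond dimension and an arbitrary positive injectivity constant. We consider projected entangled pair states (PEPS) for which a fixed number of BP rounds halves the distance to the fixed point, from any initial messages. On almost every regular graph with $n$ vertices, simultaneously for all such PEPS, BP gives the correct free-energy density, and a deterministic algorithm approximates the norm and local observables to accuracy $\varepsilon$ in time $\mathrm{poly}(n/\varepsilon)$. If the girth also exceeds a constant, the cluster expansion truncated at order $m\le cn$ has error at most $ne^{-cm}$, even when the full series diverges. The main tool needs no assumption on BP: on almost every regular graph, every PEPS with the given injectivity constant has nearly separable environments around all but a small fraction of its sites.

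## I. Introduction

Tensor networks describe many-body states compactly, but extracting a number from them requires a contraction that is intractable in general. Belief propagation replaces the environment of each tensor by a product of messages, which are found by iteration [1]. It is exact on trees, and numerically it works well on random regular graphs [2]. These graphs are expanders, so methods that sweep a boundary across the network are unavailable.

Midha and Zhang [3] gave BP a controlled error. Starting from the loop series [4, 5], they constructed a cluster expansion of the free energy. It converges exponentially if every loop correction satisfies $|Z_l|\le e^{-c|l|}$, with $c$ above a threshold of order $\log\Delta$, where $\Delta$ is the degree. They asked which networks have a good BP approximation and a convergent expansion, and they singled out random expanders as a setting to understand.

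Loop decay is a condition on exponentially many contractions, some as large as the network. A user of BP observes something much simpler, namely that the messages converge. We ask whether convergence of the messages is enough.

For classical models, the leading-order answer is familiar. The environment of a tree-like region is a mixture of product boundary conditions, so BP is locally correct whenever it forgets its initial messages [6]. This argument fails for quantum states. The environment of a region in a PEPS can be entangled, whereas BP tests only product boundary conditions. We give a tensor for which BP converges arbitrarily fast, yet an entangled boundary transmits a qubit to the root of a tree of any depth.

In this work we show that random wiring removes this obstruction for injective PEPS. With the degree, bond dimension and injectivity constant fixed, we prove two statements about almost every regular graph.

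1. For every PEPS, the environments of almost all balls of a fixed radius are nearly separable.
2. For every PEPS on which BP converges uniformly at a fixed exponential rate, cluster corrections give a polynomial-time approximation scheme.

No smallness condition is imposed on the tensors, and they need not be random or identical. They may be chosen after the graph is drawn, as happens in a variational calculation.

### A. Comparison with existing work

Reference [7] extends the expansion of [3] to observables, again under loop decay. Reference [8] treats nearly isometric tensors on arbitrary bounded-degree graphs. It proves that BP converges below one threshold on the deviation from isometry, and that loops decay below a smaller threshold that depends on the bond dimension. On almost every regular graph, our theorem closes the interval between these thresholds. It also applies to tensors far from isometric. Results for random tensors [9, 10] concern typical instances on a fixed graph, whereas ours holds for all admissible instances on a typical graph.

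For classical random factor graphs, Coja-Oghlan and Perkins [11] decompose the Gibbs measure into Bethe states. Chen, Wang and Zhang [12] approximate several classical partition functions on random regular graphs within their replica-symmetric regimes. Huang and Vontobel [13] study averages of double-layer contractions over graph covers. These works do not control the entangled environments of an individual PEPS.

We use several known ideas. Lemma S3 is a form of the monogamy argument of Brandão and Harrow [14]. Continuation in a complex parameter follows Barvinok [15], and it was combined with moment estimates in [9, 16]. Small loops are summed with the Kotecký–Preiss criterion [17], as in [3].

### B. Organization

Section II fixes notation. Section III states the results and gives a toy example. Section IV describes the algorithm, Section V tests the scope of the results, and Section VI discusses their limits. The proofs are in the Supplementary Material.

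## II. Belief Propagation

### A. Tensor networks

Let $G$ be a $\Delta$-regular graph on $n$ vertices. We write $a\in v$ for a half-edge at $v$, and $\bar a$ for the other half of its edge. Each half-edge carries $\mathbb C^D$. A PEPS is obtained by placing $|\phi\rangle=\sum_i|ii\rangle$ on each edge and applying a linear map $A_v$ at each vertex. With $T_v=A_v^\dagger A_v$ and $\Phi=|\phi\rangle\langle\phi|$, its squared norm is

$$\mathcal Z(T)=\operatorname{tr}\Big[\bigotimes_vT_v\;\bigotimes_e\Phi_e\Big].$$

**Definition 1 (Injectivity).** The PEPS is *$\delta$-injective* if $\lambda_{\min}(T_v)\ge\delta\,\lambda_{\max}(T_v)>0$ for every $v$.

The contraction is monotone:

$$0\le T_v\le c_vT'_v\ \text{ for all }v\quad\Longrightarrow\quad \mathcal Z(T)\le\mathcal Z(T')\prod_vc_v.\tag{1}$$

In particular, rewiring $k$ edges changes $\mathcal Z$ by a factor at most $\delta^{-O(k)}$. Indeed, once the operators at their endpoints are replaced by identities, the wiring of those edges is irrelevant.

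For a tree $B\subset G$, let $T_B$ be the operator on its outgoing half-edges obtained by contracting its internal edges. The *environment* $\rho_B$ is the contraction of everything else, normalized to unit trace. It is a density matrix. If $T'$ differs from $T$ only in $B$, then

$$\frac{\mathcal Z(T')}{\mathcal Z(T)}=\frac{\operatorname{tr}(T'_B\rho_B)}{\operatorname{tr}(T_B\rho_B)}.\tag{2}$$

A state is *separable* if it is a mixture of products over the individual half-edges. We write $d(\rho)$ for the trace-norm distance from $\rho$ to the separable states.

A property holds for *almost every* graph if its probability for a uniformly random $\Delta$-regular graph tends to one as $n\to\infty$. For fixed $g$, the probability of girth at least $g$ stays bounded away from zero [18]. Such a property therefore also holds for almost every graph of girth at least $g$.

### B. Message passing

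View $T_v$ as the multilinear form $T_v(x)=\operatorname{tr}[T_v\bigotimes_{a\in v}x_a]$, and put $\langle x,y\rangle=\operatorname{tr}(xy^{\mathsf T})$. A *message* $x_a$ is a density matrix entering $v$ through $a$. One round of BP replaces $x_{\bar a}$ by the normalization of the matrix $y$ defined by

$$\langle u,y\rangle=T_v\big(u,(x_b)_{b\in v\setminus a}\big)\quad\text{for all }u.$$

Unrolling $j$ rounds gives the *computation tree* of a half-edge $a$. Its leaves are the nonbacktracking paths $p$ of $j$ steps ending at $a$. Let $b(p)$ be the first half-edge of $p$. Let $f_a^j(x)$ be the root message when each leaf receives a density matrix $x_p$.

**Definition 2 (Uniform convergence).** The PEPS is *$r$-convergent* if BP has a fixed point $\mu$ such that, for all $a$ and all leaf messages,

$$\|f_a^r(x)-\mu_a\|_1\le\tfrac12\max_p\|x_p-\mu_{b(p)}\|_1 .$$

The fixed point is then unique. The condition involves only trees of bounded depth. It holds for some $r$ whenever one BP round is a strict contraction in the maximum trace norm, which is the property established in [8]. The BP approximation to $\mathcal Z$ is

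$$Z_0=\frac{\prod_vT_v(\mu)}{\prod_{\{a,\bar a\}}\langle\mu_a,\mu_{\bar a}\rangle}.$$

### C. Loop series expansion

Rescale the two messages on each edge by a common factor so that $\langle\mu_a,\mu_{\bar a}\rangle=1$. Then rescale $T_v$ so that $T_v(\mu)=1$. We call the result the *normalized* network.

Let $W_a$ be the space of Hermitian $h$ with $\langle h,\mu_{\bar a}\rangle=0$. The fixed-point equation says that $T_v$ vanishes when one argument lies in $W_a$ and the others equal $\mu$. With $\chi=D^2$, choose dual bases $u_{a,i}$ of $W_a$ and $u_{\bar a,i}$ of $W_{\bar a}$, and define

$$K_e(t)=\mu_a\otimes\mu_{\bar a}+t\sum_{i=1}^{\chi-1}u_{a,i}\otimes u_{\bar a,i}.$$

Then $K_e(1)=\Phi_e$. Contracting the normalized network with bonds $K_e(t)$ gives a polynomial

$$Z(t)=\sum_{S\subseteq E}t^{|S|}Z_S,\qquad Z(0)=1,\qquad Z(1)=\mathcal Z/Z_0 .$$

The correction $Z_S$ factorizes over connected components and vanishes if $S$ has a vertex of degree one. A *loop* $l$ is a connected subgraph of minimum degree at least two, and $|l|$ is its number of edges.

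**Definition 3 (Truncated cluster expansion).** $F_m$ is the degree-$m$ Taylor polynomial of $\log Z(t)$ at $0$, evaluated at $t=1$.

Equivalently, $F_m$ is the sum over connected clusters of weight at most $m$ defined in [3].

## III. Cluster Expansion without Loop Decay

### A. Physical intuition

A loop occupying a small fraction of a random graph consists of long paths and few branch points. Its weight is governed by the linear response of BP along those paths. Small loops are therefore controlled by message passing. The difficulty is the sum of the macroscopic loops, whose terms may be large and may cancel.

We do not estimate these terms individually. In a random graph, the half-edges attached to a ball could equally well have been many others. By monogamy of entanglement, a typical choice is nearly unentangled. This makes BP correct up to a factor $e^{\eta n}$ for any $\eta>0$.

Random wiring then extends the bound $|Z(t)|\le e^{\eta n}$ to a complex neighborhood of $[0,1]$ that does not depend on $\eta$. The macroscopic loops contribute a polynomial with a zero of order proportional to $n$ at the origin. The Schwarz lemma forces it to be exponentially small at $t=1$.

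### B. Main results

**Theorem 1 (Convergent messages suffice).** Fix $\Delta\ge3$, $D\ge2$, $\delta>0$ and $r\ge1$. There are constants $c>0$ and $g$ with the following property. For each $\eta>0$, on almost every $\Delta$-regular graph, the statements below hold simultaneously for all $\delta$-injective, $r$-convergent PEPS of bond dimension $D$.

(a) $|\log\mathcal Z-\log Z_0|\le\eta n$.

(b) If the girth is at least $g$, then

$$|\log\mathcal Z-\log Z_0-F_m|\le n\,e^{-cm}\qquad\text{for all }0\le m\le cn .$$

(c) Whatever the girth, and for every $\varepsilon\in(0,1)$, a deterministic algorithm computes $\mathcal Z$ to relative error $\varepsilon$ in $\mathrm{poly}(n/\varepsilon)$ arithmetic operations. At polynomial cost it also computes, to additive error $\varepsilon$, the expectation of any product of $O(\log n)$ observables of norm at most one on distinct sites.

The structural result behind Theorem 1 makes no assumption on message passing.

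**Theorem 2 (Separable environments).** Fix $\Delta\ge3$, $D\ge2$, $\delta>0$, $R\ge1$ and $\eta>0$. Almost every $\Delta$-regular graph has the following property. For every $\delta$-injective PEPS of bond dimension $D$, and for all but at most $\eta n$ vertices, the ball $B$ of radius $R$ around the vertex induces a tree and $d(\rho_B)\le\eta$.

By (2), a one-site expectation value at such a vertex is close to a convex combination of the predictions of $R$ rounds of BP from different initial messages. Thus the range of BP predictions brackets the true value, up to a small error, even when BP has several fixed points or fails to converge.

### C. Toy example

The following example shows why locally tree-like geometry does not by itself give the classical argument. It uses concatenated error detection [19].

Let $D=2$ and $k=\Delta-1=2j+4$. Let the isometry $V$ encode one qubit in a four-qubit code of distance two and append $j$ Bell pairs. Set

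$$T=\delta_0\mathbb 1+|V\rangle\langle V|,\qquad |V\rangle=\sum_i|i\rangle\otimes V|i\rangle,\qquad \delta_0=\frac1{100k^2}.$$

The squared overlap of $|V\rangle$ with a product of unit vectors is at most $2^{-j}$. One BP round therefore has Lipschitz constant at most $2^{1-j}k/\delta_0$, which tends to zero as $j$ grows. For large $j$, this PEPS is $1$-convergent on every $\Delta$-regular graph.

Now take a tree of depth $h$, with the first leg of each tensor pointing to the root. Each vertex applies the map $\rho\mapsto V^\dagger\rho V+\delta_0\operatorname{tr}(\rho)\mathbb 1$. Feed the boundary the $h$-fold concatenated encoding of a qubit state. We claim that the resulting map from that state to the root is proportional to $\mathrm{id}+\mathcal F_h$, where $\mathcal F_h$ is completely positive and multiplies traces by at most $p_h\le4\delta_0$.

This holds with $p_0=0$. Since $V^\dagger EV\propto\mathbb 1$ for every one-qubit operator $E$, terms with a single factor $\mathcal F_h$ only increase the coefficient of $\mathrm{id}$. Hence

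$$p_{h+1}\le(1+p_h)^k-1-kp_h+2\delta_0(1+p_h)^k\le4\delta_0 .$$

An entangled boundary can thus prepare any root state to accuracy $8\delta_0$, at any depth. Theorem 1 nevertheless applies to this tensor.

## IV. Algorithm

**Message passing.** Choose an order $m=O(\log(n/\varepsilon))$. If $m$ exceeds the linear range allowed by the error bound, then $n/\varepsilon$ is exponentially large in $n$, and exact contraction has polynomial cost. Otherwise run $O(m+\log n)$ rounds of BP. This gives enough precision, because the messages converge exponentially, while $F_m$ and $\log Z_0$ have Lipschitz constant $ne^{O(m)}$ in the messages.

**Short cycles.** Let $E_0$ be the set of edges on cycles shorter than a suitable constant. Almost every graph has $|E_0|\le\log n$. On each of these edges, substitute

$$K_e(1)=s^{-1}K_e(s)+(1-s^{-1})K_e(0)\tag{3}$$

with a small constant $s>0$. This writes $Z(1)$ as a combination of polynomially many networks whose short loops are weak.

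**Cluster corrections.** For each of these networks, compute $F_m$ in $ne^{O(m)}$ operations by cluster enumeration [3, 20]. Combine the values $e^{F_m}$ using (3), and multiply by $Z_0$.

The error analysis and the extension to observables are in Section S5.

## V. Benchmarks

### A. The Ising tensor

The Ising tensor of [3] has strictly positive entries in the Hadamard basis, so it defines a diagonal injective $T_v$. With $\lambda=\tanh\beta$, the message polarizations obey

$$x\mapsto\sqrt\lambda\,\tanh\sum_b\operatorname{artanh}(\sqrt\lambda\,x_b).$$

The right side has magnitude at most $(\Delta-1)\lambda\max_b|x_b|$. For $\Delta=4$, Theorem 1 therefore covers all $0<\beta<\beta_{\rm BP}=\frac12\ln2\approx0.347$. The loop-decay threshold stated in [3] requires $\beta<0.102$.

This range is optimal for the paramagnetic fixed point, apart from the endpoint. Above $\beta_{\rm BP}$ that fixed point gives the wrong free-energy density on random regular graphs [21], while $F_m=o(n)$ for every fixed $m$.

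### B. A divergent series with accurate truncations

Let $\sigma\in\{0,1\}$ have mean $p=1/(10\Delta)$. Choose signs with $\epsilon_{\bar a}=-\epsilon_a$, and take the diagonal tensors

$$T_v(x)=\mathbb E_\sigma\prod_{a\in v}\Big(1+\tfrac12\epsilon_ax_a(\sigma-p)\Big),\qquad x_a=\pm1 .$$

Uniform messages form a fixed point, and

$$Z(t)=\mathbb E\prod_{vw\in E}\Big(1-\tfrac t4(\sigma_v-p)(\sigma_w-p)\Big).$$

After one round, messages are parametrized by cavity occupation probabilities. All later probabilities are at most $2p$. An input deviating from $p$ by $y$ shifts the output log-odds by at most $|y|/2$. Each later round thus multiplies the maximal deviation by at most $p\Delta=1/10$, and Theorem 1 applies.

On the other hand, $Z(-\frac12)\ge p^n(1+(1-p)^2/8)^{\Delta n/2}$, which grows exponentially when $\Delta$ is large. Suppose that $F_m$ converged as $m\to\infty$. Then $\log Z(t)$ would be analytic in the unit disk, with real part at most $O(n)$. By the Borel–Carathéodory inequality, its Taylor coefficients would be uniformly $O(n)$. Each fixed coefficient is $o(n)$, because there are few short cycles. This would give $\log Z(-\frac12)=o(n)$, a contradiction.

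So the full series diverges on almost every graph. No sharper criterion for its convergence could yield Theorem 1(b), and some restriction on $m$ is necessary.

### C. Worst-case wiring

Let $\gamma_1,\dots,\gamma_4$ be anticommuting Hermitian unitaries on $\mathbb C^4$. Put $X=\frac12\sum_i\gamma_i^{\otimes3}$, so that $X^2=\mathbb 1$ and $\operatorname{tr}X=0$. Replace each edge of a cubic graph by a bundle of three parallel edges, and set

$$T_v=\sum_{s=\pm1}\ \bigotimes_{\text{bundles at }v}\Big(\mathbb 1+\tfrac{\sqrt3}2sX'\Big),$$

where $X'=X$ at one end of each bundle and $X'=-X^{\mathsf T}$ at the other.

Up to transposition, an outgoing message is a mixture of the two states $\frac14(\mathbb 1\pm\frac{\sqrt3}4\sum_iy_iz_i\gamma_i)$. Here $y_i$ and $z_i$ are the expectations of $\gamma_i$ in the other two messages $y,z$ of the bundle. Since $(\sum_iy_i^2)^{1/2}\le\|y-\mathbb 1/4\|_1$ and $|z_i|\le1$, this injective PEPS is $1$-convergent.

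Each bundle contracts to $64(1-\frac34ss')$. Thus $\mathcal Z$ is an antiferromagnetic Ising partition function in the nonuniqueness regime, which has no polynomial-time approximation scheme unless $\mathrm{NP}=\mathrm{RP}$ [22]. Under that complexity assumption, Theorem 1(c) cannot extend to all regular multigraphs.

## VI. Discussion

For injective PEPS on almost every regular graph, uniform convergence of message passing replaces loop decay. It implies both the accuracy of BP and an efficient way to correct it. This answers the question of [3] in the random-expander setting by a sufficient condition that involves only the BP iteration.

The results have limits. Injectivity requires physical dimension at least $D^\Delta$, so qubit PEPS are not covered. The constants, including the runtime exponent and the size at which the estimates take effect, are not optimized. We do not give an efficient test for whether a particular graph is typical, and nothing here applies to lattices.

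Two questions remain open. The first is whether large girth alone can replace random wiring in Theorem 2. The second is whether networks with several stable fixed points can be approximated by summing one truncated expansion for each.

## References

[1] R. Alkabetz and I. Arad, Phys. Rev. Research 3, 023073 (2021).

[2] S. Sahu and B. Swingle, arXiv:2206.04701.

[3] S. Midha and Y. F. Zhang, arXiv:2510.02290.

[4] M. Chertkov and V. Y. Chernyak, J. Stat. Mech. P06009 (2006).

[5] G. Evenbly, N. Pancotti, A. Milsted, J. Gray and G. K.-L. Chan, arXiv:2409.03108.

[6] S. Tatikonda and M. I. Jordan, *Loopy belief propagation and Gibbs measures*, UAI (2002).

[7] S. Midha, G. M. Sommers, J. Tindall and D. A. Abanin, arXiv:2604.03228.

[8] S. Midha, Y. F. Zhang, D. Malz, D. A. Abanin and S. Gopalakrishnan, arXiv:2604.21919.

[9] J. Jiang, J. Chen, N. Schuch and D. Hangleiter, arXiv:2410.05414.

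[10] S. Cheng, arXiv:2612.16862.

[11] A. Coja-Oghlan and W. Perkins, arXiv:1709.03827.

[12] Z. Chen, C. Wang and X. Zhang, arXiv:2610.40510.

[13] Y. Huang and P. O. Vontobel, *Characterizing the Bethe partition function of double-edge factor graphs via graph covers*, ISIT (2020).

[14] F. G. S. L. Brandão and A. W. Harrow, Commun. Math. Phys. 342, 47 (2016).

[15] A. Barvinok, *Combinatorics and Complexity of Partition Functions* (Springer, 2016).

[16] L. Eldar and S. Mehraban, *Approximating the permanent of a random matrix with vanishing mean*, FOCS (2018).

[17] R. Kotecký and D. Preiss, Commun. Math. Phys. 103, 491 (1986).

[18] B. Bollobás, European J. Combin. 1, 311 (1980).

[19] E. Knill, Nature 434, 39 (2005).

[20] T. Helmuth, W. Perkins and G. Regts, Probab. Theory Relat. Fields 176, 851 (2020).

[21] A. Dembo and A. Montanari, Ann. Appl. Probab. 20, 565 (2010).

[22] A. Sly and N. Sun, Ann. Probab. 42, 2383 (2014).

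# Supplementary Material

We generate $G$ by a uniformly random perfect matching of the $\Delta n$ half-edges. The result is simple with probability bounded away from zero, and it is uniform conditional on being simple. The expected number of cycles of each fixed length is bounded [18]. It therefore suffices to work in this model.

Unless stated otherwise, constants depend only on $\Delta,D,\delta,r$, and $C$ may change from line to line. We write $|h|$ for the trace norm.

## S1. Estimates on message passing

By injectivity, every updated unit-trace message is at least $(\delta/D)\mathbb 1$. In a normalized network, the spectra of $\mu_a$ and $T_v$ therefore lie in $[1/C,C]$. The pairing of $W_a$ with $W_{\bar a}$ is uniformly nondegenerate, so we may take $|u_{a,i}|\le C$.

From now on, we normalize a message as $\mu_a+h$ with $h\in W_a$. This change of normalization is bi-Lipschitz. The admissible $h$ form a bounded convex set, on which the BP update has bounded first and second derivatives in the messages and tensors. Iterating Definition 2 gives, on a tree of depth $j$,

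$$|h_{\rm root}|\le Cq^j\max_p|h_p|,\qquad q=2^{-1/r}.\tag{S1}$$

Conversely, a bound of this form implies $r'$-convergence for a constant $r'$. Let $J_p$ be the derivative of the root message with respect to leaf $p$, evaluated at $\mu$.

**Lemma S1 (Linear response).** The sum of $\|J_p\|$ over the paths of $j$ steps with a given last half-edge is at most $Cq^j$. The same holds for a given first half-edge.

*Proof.* Differentiating (S1) gives $|\sum_pJ_ph_p|\le Cq^j$ whenever all $|h_p|\le1$. Fix one of the $\chi-1$ orthonormal coordinates at the root, and choose each $h_p$ to maximize that coordinate of $J_ph_p$. Summing over the coordinates proves the first claim.

For a single step through $v$, we have $\langle u,Jh\rangle=T_v(u,h,\mu,\dots,\mu)$. Reversing a path therefore replaces $J_p$ by its adjoint for the pairing. This changes the norm by at most a constant factor, which proves the second claim. ∎

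To *cut* a half-edge $a\in v$ with *field* $h_a\in W_a$, replace the argument $x_a$ of $T_v$ by

$$\langle x_a,\mu_{\bar a}\rangle\,(\mu_a+h_a).$$

For small fields, the new vertex operators still have spectra in $[1/C,C]$. A cut with zero field turns the bond into $K_e(0)$. On a computation tree, it has the same effect as setting all leaves below it to $\mu$. So zero-field cuts preserve (S1).

**Lemma S2 (Stability).** There are constants $\tau,\delta',r'>0$ such that the following modifications of a normalized $\delta$-injective, $r$-convergent network are $\delta'$-injective and $r'$-convergent.

(i) Replace each bond by $K_e(s_e)$ with $s_e\in[0,1]$, absorbing the change into an adjacent vertex.

(ii) Replace each $T_v$ by a Hermitian $T'_v$ with $\|T_v'-T_v\|\le\tau$.

*Proof.* (i) We have $K_e(s)=sK_e(1)+(1-s)K_e(0)$. The new vertex operators and root messages are thus convex combinations of those obtained by zero-field cuts. The fixed point is still $\mu$, and (S1) persists.

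(ii) Injectivity is clear for small $\tau$. Choose $j$ with $Cq^j\le1/4$ in (S1). There is a constant $s>0$ such that, for $\tau\le s$, the depth-$j$ map of $T'$ is $\frac12$-Lipschitz on the ball $\max|h|\le s$. For $\tau\ll s$, it also preserves this ball.

The $j$-fold update on $G$ then has a unique fixed point $\mu'$ in the ball, at distance $O(\tau)$ from $\mu$. One BP round sends $\mu'$ to another such fixed point, so $\mu'$ is a BP fixed point.

By (S1), for a constant $j_0$ and small enough $\tau$, trees of depth $j_0$ for $T'$ send all leaf messages into the ball. Depth $j_0+ij$ therefore multiplies the distance to $\mu'$ by at most $C^{j_0}2^{-i}$. Take $i$ large. ∎

## S2. Separable environments

### A. Monogamy

**Lemma S3 (after [14]).** Let $\rho$ be a state on $L\ge2N$ systems of dimension $D$. Let $I$ be a uniformly random ordered $N$-tuple of distinct systems. Then $\mathbb E\,d(\rho_I)\le C_{N,D}L^{-1/2}$.

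*Proof.* Measure the systems in random order with a fixed informationally complete measurement. Let $H_j$ be the entropy of outcome $j+1$ given the first $j$ outcomes, averaged over the order. This sequence is nonincreasing.

Given the first $j$ outcomes, compare the law of the next $N$ outcomes with the product of its marginals. The average relative entropy is $\sum_{i=0}^{N-1}(H_j-H_{j+i})$. The sum of this quantity over $0\le j\le L-N$ is at most $N^2H_0$. For some $j$, it is therefore at most $2N^2H_0/L$.

By Pinsker's inequality and informational completeness, the conditional state of these $N$ systems is on average within $C_{N,D}L^{-1/2}$ of the product of its marginals. Averaging over the first $j$ outcomes and using convexity of $d$ proves the lemma. ∎

### B. A single environment

**Lemma S4.** Consider nodes with between $1$ and $N_0$ half-edges each, carrying positive definite operators of condition number at most $C_0$. Some edges are prescribed. The remaining half-edges, called free, are matched according to a law $\mathbb P$ such that

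$$\mathbb P(\pi')\le C_0^{\,k}\,\mathbb P(\pi)\quad\text{whenever $\pi,\pi'$ differ in $k$ edges.}$$

Suppose that a node $u$ and $\ell$ other nodes have only free half-edges. Then $\mathbb E\,d(\rho_u)\to0$ as $\ell\to\infty$, at a rate depending only on $N_0,C_0,D$.

*Proof.* Rescale the operators to have spectra in $[2,2C_0]$. At each of the $\ell$ nodes, write $T_w=\mathbb 1+T'_w$, so that $\mathbb 1\le T_w'\le2C_0\mathbb 1$.

For a subset $S$ of these nodes, place the identity on $S\cup\{u\}$ and place $T'_w$ on the rest of the $\ell$ nodes. Let $w(S|\pi)$ be the probability distribution proportional to the resulting contraction. Let $\rho^S(\pi)$ be the joint environment of all half-edges of $S\cup\{u\}$. By multilinearity,

$$\rho_u(\pi)=\sum_Sw(S|\pi)\,\rho^S_u(\pi).$$

Adding a node to $S$ multiplies its weight by at least $1/(2C_0)$. Hence $|S|$ stochastically dominates a binomial variable with parameters $\ell$ and $1/(1+2C_0)$.

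Let $u$ have $N$ half-edges, and let $I$ be an $N$-tuple of distinct half-edges of $S$. Let $\pi^I$ be the matching obtained by exchanging the half-edges of $u$ with $I$. This operation is an involution that changes at most $2N$ edges, and

$$\rho^S_u(\pi^I)=\rho^S_I(\pi).$$

By the hypothesis and (1), the joint law $Q(\pi,S)=\mathbb P(\pi)w(S|\pi)$ satisfies $Q(\pi^I,S)\le C'Q(\pi,S)$, where $C'$ depends only on $N_0,C_0$. For each $S$, it follows that

$$\sum_\pi Q(\pi,S)\,d(\rho_u^S(\pi))\le C'\sum_\pi Q(\pi,S)\,d(\rho_I^S(\pi)).$$

Average over $I$ and apply Lemma S3. Since $|S|\to\infty$ in probability, and $d$ is convex and bounded, the claim follows. ∎

### C. All tensors at once

Lemma S4 concerns tensors fixed in advance. Because it allows a biased law, it yields failure probabilities smaller than any exponential in $n$. This permits a union bound over the tensors.

*Proof of Theorem 2.* Scale the operators so that $\delta\mathbb 1\le T_v\le\mathbb 1$. In this proof, constants may also depend on $R$ and $\eta$.

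*Step 1: disjoint balls.* Split the vertices in advance into $L$ classes of nearly equal size, where $L$ is a large constant. For a given class, reveal all edges incident to vertices at distance less than $R$ from it. Call a member of the class *clean* if its $R$-step exploration meets no vertex twice and is disjoint from the explorations of the other members.

By symmetry, a vertex fails to be clean with probability at most $C/L+o(1)$. Thus more than $\eta n/3$ vertices fail to be clean with probability at most $C/L+o(1)$. Also, with probability $1-o(1)$, only $o(n)$ balls fail to induce trees.

Since $L$ is arbitrary, it suffices to prove the following for each class and each $\gamma>0$. With probability $1-o(1)$, no PEPS has $\gamma n$ or more clean balls with $d(\rho_B)>\eta$.

Condition on the revealed edges. The remaining half-edges are uniformly matched, and at least $n/2$ vertices are untouched if $L$ is large. Merge each clean ball into a single node. Its half-edges are all free, and its operator $T_B$ has spectrum in $[1/C,C]$.

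*Step 2: witnesses.* Suppose $d(\rho)>\eta$. By convex separation, there is a Hermitian $M$ with $\|M\|\le2$ that has nonpositive expectation in all separable states and satisfies $\operatorname{tr}(M\rho)>\eta$. By compactness, a fixed finite set $\mathcal M$ of such witnesses suffices if the last bound is relaxed to $\eta/2$.

Given $M_B\in\mathcal M\cup\{0\}$ for each clean ball, let $\mathcal Z_s$ be the contraction with operators $T_B+sM_B$. The operators $Y_B=T_B^{-1/2}M_BT_B^{-1/2}$ act on disjoint systems. Take expectations in the normalized state obtained by applying the square roots of all node operators to the bonds. For small $s$, Jensen's inequality gives

$$\log\frac{\mathcal Z_s}{\mathcal Z_{s=0}}=\log\Big\langle\prod_B(\mathbb 1+sY_B)\Big\rangle\ge\sum_B\big(s\langle Y_B\rangle-s^2\|Y_B\|^2\big),$$

where $\langle Y_B\rangle=\operatorname{tr}(M_B\rho_B)/\operatorname{tr}(T_B\rho_B)$.

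Fix a sufficiently small constant $s_0>0$, and put $\Xi=\log(\mathcal Z_{s_0}/\mathcal Z)$. If a PEPS has $\gamma n$ bad clean balls, assign witnesses to them and zero to the others. Then $\Xi\ge2bn$ for a constant $b>0$ depending on $\gamma$.

*Step 3: moments.* Now fix the tensors and witnesses independently of the remaining matching. For an integer $k\ge1$,

$$\frac{d}{ds}\log\mathbb E\Big(\frac{\mathcal Z_s}{\mathcal Z}\Big)^k=k\sum_B\mathbb E_s\frac{\operatorname{tr}(M_B\rho_B^s)}{\operatorname{tr}((T_B+sM_B)\rho_B^s)}\le Ck\sum_B\mathbb E_s\,d(\rho_B^s).$$

Here $\rho^s_B$ is the environment in the perturbed network, and $\mathbb E_s$ uses the law on matchings proportional to $(\mathcal Z_s/\mathcal Z)^k$. By (1), this law satisfies the hypothesis of Lemma S4, with a constant depending on $k$.

The derivative is therefore at most $o(n)$, uniformly in $s\in[0,s_0]$ and in the fixed data. Hence $\mathbb Ee^{k\Xi}\le e^{o(n)}$, and

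$$\Pr(\Xi\ge bn)\le e^{-kbn+o(n)}.$$

*Step 4: union bound.* By (1), rounding every $T_v$ to a sufficiently fine fixed net changes $\Xi$ by at most $bn$. There are at most $C^n$ choices of rounded tensors and witnesses, with $C$ independent of $k$. Choosing $kb>\log C$ completes the proof. ∎

## S3. Networks with real fields

Let $\mathcal Z(X,h)$ be the contraction of a normalized network in which a set $X$ of half-edges is cut with fields $h_a$. We put $h_a=0$ outside $X$.

**Proposition S5.** There are constants $C_1,\kappa_0>0$ such that, for each $\eta>0$, the following holds on almost every graph. For all normalized $\delta$-injective, $r$-convergent networks, all $X$, and all fields with $|h_a|\le\kappa_0$,

$$\mathcal Z(X,h)\le\exp\Big(C_1\sum_a|h_a|^2+\eta n\Big).$$

*Proof.* To *erase* a vertex, cut all its half-edges and set their fields to zero. Its form becomes $\prod_{a\in v}\langle x_a,\mu_{\bar a}\rangle$. When every vertex is erased, the contraction equals one.

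*Step 1: influence of the fields.* Consider the network $(X,h)$ with any set of vertices erased. Fix $j$ such that the bounds in (S1) and Lemma S1 are at most $1/4$. Let $d_a^{(i)}$ be the largest possible deviation from $\mu_a$ at the root of its computation tree of depth $ij$. Put $d^{(i)}_*=\max_ad_a^{(i)}$.

On a tree of depth $j$, the fields change the root message by at most

$$k_a=C'\sum_{b\text{ within distance }j+1\text{ of }a}|h_b|.$$

Without the fields, the cuts only reset some leaves to $\mu$. So (S1) and Taylor's theorem give, for a constant $C''$,

$$d_*^{(i+1)}\le\tfrac14d_*^{(i)}+C''\kappa_0,\qquad d_a^{(i+1)}\le\sum_p\big(\|J_p\|+C''d_*^{(i)}\big)d^{(i)}_{b(p)}+k_a .$$

The first inequality shows that $d_*^{(i)}\le2C''\kappa_0$ for all $i$ beyond a constant. Define

$$\Gamma_{ab}=\sum_{p:\,b\to a}\big(\|J_p\|+2C''^2\kappa_0\big),$$

where the paths have $j$ steps. For small $\kappa_0$, all row and column sums of $\Gamma$ are at most $1/2$. Its operator norms on $\ell^\infty$ and $\ell^2$ are then at most $1/2$. Iterating the second inequality yields

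$$d_a^{(i)}\le\zeta_a+C2^{-i},\qquad \zeta=(1-\Gamma)^{-1}k,\qquad\sum_a\zeta_a^2\le C\sum_a|h_a|^2 .$$

The vector $\zeta$ does not depend on which vertices are erased.

*Step 2: erasing the vertices.* All these networks have a common injectivity constant. Apply Theorem 2 with radius $R=ij$ and error $\eta'$. As long as more than $\eta'n$ vertices remain unerased, one of them, $v$, has a tree ball whose current environment is within $\eta'$ of a separable state. Erase $v$.

By (2), the ratio of the contractions before and after this step is, up to an error $C_R\eta'$, a convex combination of the ratios for product environments. Each of these ratios equals $T_v((\mu_a+y_a)_{a\in v})$ for some $y_a\in W_a$ with

$$|y_a|\le|h_a|+\zeta_a+C2^{-i}.$$

The terms linear in $y$ vanish, so this value is at most $1+C\sum_{a\in v}|y_a|^2$.

Each of the last $\eta'n$ vertices costs a bounded factor, by (1). In total,

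$$\log\mathcal Z(X,h)\le C_1\sum_a|h_a|^2+\big(C4^{-i}+C_R\eta'\big)n .$$

Choose $i$ large and then $\eta'$ small. ∎

## S4. Networks with complex bonds

### A. Contraction along a random matching

Give $\Sigma=\{\pm1\}^{\chi-1}$ the uniform probability measure. For a function $P\ge0$ on $\Sigma^X$, define

$$\beta(P)=\sup_{f_a\ge0}\frac{\mathbb E_\sigma\big[P(\sigma)\prod_{a\in X}f_a(\sigma_a)\big]}{\prod_{a\in X}\|f_a\|_2}.$$

For a perfect matching $\pi$ of $X$, put

$$Y_\pi(\omega)=\mathbb E_\sigma\Big[P(\sigma)\prod_{\{a,b\}\in\pi}(1+\omega\,\sigma_a\cdot\sigma_b)\Big].$$

**Lemma S6.** Let $N=|X|\ge2$ be even, let $|\omega|\le1$, and let $\pi$ be uniformly random. For every integer $k\ge1$,

$$\mathbb E_\pi|Y_\pi(\omega)|^{2k}\le(eN)^{\chi^{2k}}\beta(P)^{2k}.$$

*Proof.* We first use the usual tensorization argument for Brascamp–Lieb constants. For complex functions $f_a$ on $\Sigma^{2k}$,

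$$\Big|\mathbb E\Big[\prod_{s=1}^{2k}P(\sigma^s)\prod_af_a(\sigma_a^1,\dots,\sigma_a^{2k})\Big]\Big|\le\beta(P)^{2k}\prod_a\|f_a\|_2.\tag{S2}$$

Indeed, since $P\ge0$, we may replace $f_a$ by $|f_a|$. Integrating one copy $\sigma^s$ then costs a factor $\beta(P)$ and replaces each function by its $L^2$ norm in that copy. Repeat this for all $2k$ copies.

Let $\varphi_0=1$, and for $1\le i<\chi$ let $\varphi_i$ be $\sqrt\omega$ times the $i$th coordinate on $\Sigma$. These functions are orthogonal and have norm at most one. They satisfy

$$1+\omega\,\sigma\cdot\sigma'=\sum_i\varphi_i(\sigma)\varphi_i(\sigma').$$

Thus $Y_\pi$ is the contraction along $\pi$ of the tensor $\Psi_{(i_a)}=\mathbb E[P\prod_a\varphi_{i_a}(\sigma_a)]$. Likewise, $|Y_\pi|^{2k}$ is the contraction of $\boldsymbol\Psi=\Psi^{\otimes k}\otimes\overline\Psi{}^{\otimes k}$, whose $N$ legs have dimension $L=\chi^{2k}$.

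Inserting $z\in\mathbb R^L$ into a leg of $\boldsymbol\Psi$ produces a function on $\Sigma^{2k}$ of norm at most $\|z\|_2$. Hence (S2) gives

$$|\boldsymbol\Psi(z,\dots,z)|\le\beta(P)^{2k}\|z\|_2^N .$$

For a standard Gaussian vector $z$, Wick's formula reads $\sum_\pi|Y_\pi|^{2k}=\mathbb E_z\boldsymbol\Psi(z,\dots,z)$. There are $(N-1)!!$ matchings, and

$$\frac{\mathbb E\|z\|_2^N}{(N-1)!!}=\prod_{i=0}^{N/2-1}\frac{L+2i}{1+2i}\le(eN)^L.\qquad∎$$

**Lemma S7.** Fix $C_0,\eta>0$. Almost every graph has the following property. Let $S$ be any set of edges, with half-edge set $X$. At each vertex $v$, let $Q_v$ be a Hermitian operator on the half-edges outside $X$, with spectrum in $[1/C_0,C_0]$. It may depend on the signs $\sigma_a$ for $a\in v\cap X$. Let $P(\sigma)$ be the contraction of these operators along $E\setminus S$. Then

$$|Y_S(\omega)|\le e^{\eta n}\beta(P)\qquad\text{for all }|\omega|\le1 .$$

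*Proof.* The case $S=\emptyset$ is trivial. First restrict the operators to a fixed finite grid of positive definite matrices. There are at most $C^n$ choices of $X$ and of grid operators, where $C$ depends on the grid.

Fix one choice. Condition on $X$ being matched within itself, and on the matching of its complement. Then $P$ is fixed and $S$ is uniform. By Lemma S6, for fixed $\omega$,

$$\Pr\big(|Y_S(\omega)|>e^{\eta n/3}\beta(P)\big)\le(e\Delta n)^{\chi^{2k}}e^{-2k\eta n/3}.$$

For a large constant $k$, a union bound covers all choices and all $(|S|+1)$th roots of unity $\omega$. Since $Y_S$ has degree at most $|S|$, Fourier inversion bounds each of its coefficients by $e^{\eta n/3}\beta(P)$. For large $n$, we obtain $|Y_S|\le e^{2\eta n/3}\beta(P)$ on the unit disk.

Now choose the grid so fine that each admissible $Q$ is the mean of a random grid operator $Q'$ with $0<Q'\le e^{\eta/3}Q$. Round independently for each vertex and each local sign pattern. Multilinearity gives $P=\mathbb EP'$, and (1) gives $\beta(P')\le e^{\eta n/3}\beta(P)$. Since $Y_S$ is linear in $P$, the lemma follows. ∎

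### B. The loop polynomial

**Proposition S8.** There is a constant $\kappa\in(0,1)$ such that, for each $\eta>0$, the following holds on almost every graph. Every normalized $\delta$-injective, $r$-convergent network satisfies

$$|Z(t)|\le e^{\eta n}\qquad\text{for all }t\in U=\operatorname{conv}\big(\{1\}\cup\{|t|\le\kappa^2\}\big).$$

*Proof.* Put $h_a(\sigma)=\kappa\sum_i\sigma_{a,i}u_{a,i}$, with $\kappa$ small enough that $|h_a|\le\kappa_0$. Then

$$\mathbb E_\sigma\big[(1+\omega\,\sigma_a\cdot\sigma_{\bar a})\,(\mu_a+h_a)\otimes(\mu_{\bar a}+h_{\bar a})\big]=K_e(\kappa^2\omega).$$

For an edge set $S$ with half-edge set $X$, let $P(\sigma)=\mathcal Z(X,h(\sigma))$. This function has the form required by Lemma S7. Moreover, $Y_S(\omega)$ is the contraction with bonds $K_e(\kappa^2\omega)$ on $S$ and $K_e(1)$ elsewhere.

To bound $\beta(P)$, take $f_a\ge0$ with $\mathbb Ef_a=1$. Put $y_a=\sum_i(\mathbb E[f_a\sigma_{a,i}])^2$, so that $y_a\le\chi$ and $1+y_a\le\|f_a\|_2^2$. The averaged field $\bar h_a=\mathbb E[f_ah_a]$ satisfies $|\bar h_a|\le\kappa_0$ and $|\bar h_a|^2\le C\kappa^2y_a$. Multilinearity and Proposition S5 give

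$$\mathbb E\Big[P\prod_af_a\Big]=\mathcal Z(X,\bar h)\le e^{\eta n/2}\prod_ae^{C\kappa^2y_a}\le e^{\eta n/2}\prod_a\sqrt{1+y_a}.$$

The last step holds for a small $\kappa$ that does not depend on $\eta$. Thus $\beta(P)\le e^{\eta n/2}$. Lemma S7, applied with $\eta/2$, gives $|Y_S(\omega)|\le e^{\eta n}$ for all $S$ and all $|\omega|\le1$.

Each $t\in U$ can be written as $t=1-s+s\kappa^2\omega$ with $s\in[0,1]$ and $|\omega|\le1$. Expanding $K_e(t)=(1-s)K_e(1)+sK_e(\kappa^2\omega)$ on every edge shows that $Z(t)$ is a convex combination of the $Y_S(\omega)$. ∎

## S5. Convergence

### A. Small loops

**Lemma S9.** There are constants $\alpha>0$ and $q_1<1$ such that the following holds on almost every graph. For all normalized $\delta$-injective, $r$-convergent networks, all vertices $v$ and all $k\le\alpha n$,

$$\sum_{l\ni v,\ |l|=k}|Z_l|\le Cq_1^k .$$

*Proof.* Fix $\gamma\in(0,1)$. For $s\le\alpha n$, the expected number of sets of $s$ vertices spanning more than $(1+\gamma)s$ edges is at most

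$$\binom ns2^{\Delta s}\Big(\frac{2s}n\Big)^{(1+\gamma)s}\le\Big[2^{\Delta+1}e\Big(\frac{2s}n\Big)^\gamma\Big]^s.$$

For small $\alpha=\alpha(\gamma)$, the sum over $s$ tends to zero. So on almost every graph, each loop with $k\le\alpha n$ edges has excess $x=k-|V(l)|\le\gamma k$.

Mark $v$ and the vertices of degree at least three in $l$. There are at most $2x+1$ marked vertices. They divide $l$ into $s\le3x+1$ unbranched segments. Contracting the interior of a segment $p$ gives $J_p$, so

$$|Z_l|\le C^s\prod_{i=1}^s\|J_{p_i}\|.$$

Explore the marked vertices in order of discovery, starting at $v$. At each one, record the half-edges at which new segments start. There are at most $C^s$ such records. Given the record, the start of each segment is determined by the earlier segments.

Fix also the lengths of the segments, and sum over the segments from last to first using Lemma S1. This gives

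$$\sum_{l\ni v,\ |l|=k}|Z_l|\le q^k\sum_{1\le s\le3\gamma k+1}C^s\binom{k-1}{s-1}.$$

For small $\gamma$, the right side is at most $Cq_1^k$ with $q_1=\sqrt q$. ∎

### B. Macroscopic loops

We use the Kotecký–Preiss theorem [17] in the following form. Suppose that polymers have weights $w_l$, and that there are numbers $a(l)\ge0$ with

$$\sum_{l'\text{ incompatible with }l}|w_{l'}|e^{a(l')}\le a(l)\quad\text{for every }l.$$

Then the cluster expansion converges absolutely to a logarithm of the partition function. The clusters incompatible with $l$ contribute at most $a(l)$ in total absolute value.

**Proposition S10.** There are constants $c,g,\xi>0$ such that the following holds on almost every graph. Suppose that a normalized $\delta$-injective, $r$-convergent network satisfies

$$\sum_{l\ni v,\ |l|<g}|Z_l|\le\xi\quad\text{for all }v.\tag{S3}$$

Then $|\log Z(1)-F_m|\le ne^{-cm}$ for all $m\le cn$. For any prescribed $\eta>0$, increasing $g$ and decreasing $\xi$ also ensures $|\log Z(1)|\le\eta n+1$.

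*Proof.* For $\theta>1$, apply to each argument of each $T_v$ the linear map that fixes $\mu_a$ and multiplies $W_a$ by $\sqrt\theta$. The resulting network is normalized and has the same fixed point. Its loop polynomial is $Z(\theta t)$. Fix $\theta$ so close to one that Lemma S2(ii) applies and $\theta^2q_1<1$.

Apply Proposition S8 with parameters $\delta',r'$ to this network. For every fixed $\eta>0$, on almost every graph,

$$|Z(t)|\le e^{\eta n}\qquad(t\in\theta U).\tag{S4}$$

The interior of $\theta U$ is convex, contains $0$ and $1$, and lies in the disk $|t|<\theta$. Let $\psi$ map it conformally onto the unit disk with $\psi(0)=0$. Write $|\psi(1)|=e^{-\lambda}$. The constant $\lambda>0$ does not depend on $\eta$, so we may now fix

$$0<\eta\le\min\{\lambda\alpha/4,\ \log\theta,\ (\theta-1)/2\}.$$

Let $Z^<(t)$ be the part of the loop series in which every connected component has at most $\alpha n$ edges. It is the partition function of vertex-disjoint small loops with weights $t^{|l|}Z_l$. Choose $g$ large and then $\xi$ small. Lemma S9 and (S3) give

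$$\sum_{l\ni v,\ |l|\le\alpha n}|Z_l|\,\theta^{|l|}e^{\eta|l|}\le\theta^{2g}\xi+C\sum_{k\ge g}(\theta^2q_1)^k\le\eta .$$

Apply the Kotecký–Preiss theorem with $a(l)=\eta|V(l)|$, adding the single vertices as polymers of weight zero. It provides an analytic logarithm with

$$|\log Z^<(t)|\le\eta n\qquad(|t|\le\theta).\tag{S5}$$

The Taylor coefficients of $\log Z^<$ and $\log Z$ agree through order $\alpha n$. For $m\le\alpha n$, Cauchy's estimate therefore gives

$$|\log Z^<(1)-F_m|\le\frac{\eta n\,\theta^{-m}}{\theta-1}\le\frac n2\,\theta^{-m}.$$

The polynomial $Z-Z^<$ vanishes at the origin to order greater than $\alpha n$. By (S4) and (S5), it is bounded by $2e^{\eta n}$ on $\theta U$. The Schwarz lemma, applied after composition with $\psi^{-1}$, yields

$$|Z(1)-Z^<(1)|\le2e^{\eta n-\lambda\alpha n}.$$

The loop weights are real, so (S5) gives $Z^<(1)\ge e^{-\eta n}$. For large $n$, it follows that

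$$|\log Z(1)-\log Z^<(1)|\le4e^{-\lambda\alpha n/2}.$$

Both claims follow, with $c=\min\{\alpha,\log\theta,\sqrt{\lambda\alpha/2}\}$. ∎

### C. Proof of Theorem 1

*Part (b).* If the girth is at least $g$, the sum in (S3) is empty, and Proposition S10 applies.

For the other two parts, use Proposition S10 with the parameters $\delta',r'$ of Lemma S2, and call its constants $c',g',\xi'$. Let $E_0$ be the set of edges on cycles shorter than $g'$. Its expected size is bounded, so $|E_0|\le\log n$ on almost every graph. Every loop with fewer than $g'$ edges meets $E_0$.

*Part (a).* Choose $g'$ for the error $\eta/2$. Replace the bonds on $E_0$ by $K_e(0)$. By (1), this changes $\log Z(1)$ by $O(\log n)$. The new network satisfies (S3), so Lemma S2(i) and Proposition S10 give the claim.

*Part (c).* Apply (3) on $E_0$. In each resulting network, every loop shorter than $g'$ is multiplied by a factor at most $s$. A small constant $s$ therefore ensures (S3). By Lemma S2(i), Proposition S10 applies to all these networks.

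There are $2^{|E_0|}$ of them. Their coefficients have magnitude at most $s^{-|E_0|}$, and by (1) their values are at most $C^{|E_0|}Z(1)$. It is thus enough to compute each to relative error $\varepsilon/\mathrm{poly}(n)$. An order $m=O(\log(n/\varepsilon))$ achieves this when $m\le c'n$. Otherwise exact contraction has cost $e^{O(n)}=\mathrm{poly}(n/\varepsilon)$. This is the algorithm of Section IV.

Finally, let $O=\bigotimes_{v\in I}O_v$, where the $O_v$ are Hermitian, $\|O_v\|\le1$ and $|I|=O(\log n)$. For $I'\subseteq I$, define $T^{I'}$ by replacing $T_v$ with $A_v^\dagger(\mathbb 1+s_1O_v)A_v$ for $v\in I'$. By Lemma S2(ii), the norm algorithm applies to all these networks when $s_1>0$ is a small constant. Multilinearity gives

$$\langle O\rangle=s_1^{-|I|}\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\frac{\mathcal Z(T^{I'})}{\mathcal Z(T)} .$$

There are polynomially many terms, and each ratio is at most $2^{|I|}$. Relative error $\varepsilon/\mathrm{poly}(n)$ in the norms therefore gives additive error $\varepsilon$ in $\langle O\rangle$. ∎
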